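# Robust Multi-Agent Reinforcement Learning with Uncertainty about the Other Agents' Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

One motivation for robust Markov games in multi-agent reinforcement learning (MARL) is that agents may not know each other's rewards. In the standard solution concept, however, an agent's best response uses only the uncertainty set of its *own* reward. We keep the same uncertainty sets, let each agent see its own reward, and let it guard against the rewards of the others. An equilibrium may then fail to exist, and we prove that deciding its existence is $\Sigma^1_1$-complete, hence strictly harder than the halting problem. This holds with one state, two agents, and reward matrices that depend affinely on six bounded parameters per agent. One such game has equilibria, none of which is computable, even with a halting oracle. Approximate equilibria always exist, but computing a single action of one is EXP-hard at inverse-polynomial accuracy. Polynomial-time algorithms are therefore impossible, without any complexity assumption.

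## 1 Introduction

An agent deployed among other agents often knows what it wants better than it knows what they want. Zhang et al. [1] give ignorance of the other agents' reward functions as a motivation for robust MARL, with self-driving cars as an example. They model the problem as a robust Markov game [2], in which each agent has a compact set of possible rewards at each state and plays against a "nature" player. A robust equilibrium exists for all compact sets [1, Proposition 2.2].

That model does not quite capture this motivation. No agent sees nature's choice before acting, so the mixed action of agent $j$ does not depend on which of its possible rewards is the true one. Agent $i$ can predict it exactly. If a car's driving does depend on its actual reward, then the other cars face a whole set of possible behaviors, and that set is itself determined in equilibrium.

In this work we ask what becomes of robust equilibrium when nature shows each agent its own reward. Does an equilibrium still exist, and can it be computed?

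**Contribution.** First, we show that exact equilibria can fail to exist, while approximate ones always exist (§2). Second, we show that worst-case agents can be made to reveal their private parameters through their mixed actions. Affine families of matrices can therefore simulate polynomial interactions among a continuum of types (§3). Third, we use this simulation to prove that equilibrium existence is $\Sigma^1_1$-complete, that all equilibria of a game can be non-hyperarithmetic, and that approximation is EXP-hard (§4).

**Related Work.** With one state, our solution concept is the robust equilibrium with private information of Aghassi and Bertsimas [3], who prove existence for finite type spaces. Related models of ambiguity about types appear in [4, 5, 6], and the stronger ex-post equilibrium is studied in [7]. Our way of restoring existence follows the idea of set-valued strategies [8] and their implementation by ambiguous private information [9]. The closest complexity result we know is the PPAD-hardness of the model of [1], due to McMahan et al. [10]. In that model, an approximate equilibrium of a one-state two-agent game with polyhedral uncertainty can be verified by linear programming.

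Bayesian games can lack measurable equilibria [11, 12]. Those examples build a dynamical system into the agents' information about each other. Here an agent's type says nothing about the other's, and we impose no measurability. Undecidability is known for equilibria with payoff constraints in stochastic games with history-dependent policies [13]. EXP-hardness is known for circuit-described games with exponentially many actions [14]. Our games have one state, explicitly listed actions, and no constraint on the equilibrium.

Our proofs borrow the linearization of monomials [15], exact penalties, the familiar encoding of a counter value $n$ by $2^{-n}$, and the $\Sigma^1_1$-hardness of infinite versions of graph problems [16].

## 2 Problem Formulation

### 2.1 Robust Markov Games with Private Rewards

As in [1], there are $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i$ with product $\mathcal A$, a known kernel $P$, a discount factor $\gamma\in[0,1)$, and nonempty compact sets $\mathcal R^i_s\subset\mathbb R^{\mathcal A}$. At every visit to $s$, nature picks a reward vector $R\in\mathcal R^i_s$ for each agent $i$. We call $R$ the *type* of agent $i$, and agent $i$ alone sees it before acting.

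A policy is any map $(s,R)\mapsto\pi^i(\cdot\,|\,s,R)\in\Delta(\mathcal A^i)$. Let $X^j_s$ be the closure of $\{\pi^j(\cdot\,|\,s,R):R\in\mathcal R^j_s\}$. The worst-case return of a mixed action $x$ is

$$
Q^i_s(x,R)=\min_{x^j\in X^j_s,\ j\ne i}\ \sum_{a\in\mathcal A}x(a^i)\prod_{j\ne i}x^j(a^j)\Big(R(a)+\gamma\sum_{s'}P(s'|s,a)V^i(s')\Big), \tag{2.1}
$$

where

$$
V^i(s)=\min_{R\in\mathcal R^i_s}\ \max_{x\in\Delta(\mathcal A^i)}Q^i_s(x,R). \tag{2.2}
$$

The right side of (2.2) is a $\gamma$-contraction in $V^i$, so the policies determine $V^i$. The expression (2.1) is concave in $x$. It is jointly continuous in $(x,R,V^i,X)$, with the Hausdorff metric on sets.

**Definition 2.1.** A joint policy is an *$\varepsilon$-equilibrium* if, for all $i$, $s$ and $R\in\mathcal R^i_s$, the action $\pi^i(\cdot\,|\,s,R)$ maximizes $Q^i_s(\cdot,R)$ to within $\varepsilon$. An *equilibrium* is a $0$-equilibrium.

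Our lower bounds use a special case. A *$d$-parameter game* has one state, two agents, and sets

$$
\mathcal R^i=\Big\{R^i_0+\sum_{h=1}^d\lambda_hR^i_h:\ \lambda\in[0,1]^d\Big\},
$$

where the matrices are rational and $R^i_1,\dots,R^i_d$ are linearly independent. Rows are indexed by the agent's own actions. The continuation value is then a constant, so type $R$ simply maximizes $\min_{y\in X^{-i}}x^\top Ry$.

### 2.2 Existence

Compactness no longer guarantees an equilibrium.

**Example 2.2.** There is one state, and agent 2 chooses $y\in\{-1,1\}$. Agent 1 has type $\theta\in[0,2]$, and its actions $0,1,2$ pay $-3y$, $-y-\theta$ and $-2\theta$. Agent 2 has type $k\in\{1,2\}$. It receives $0$ for $y=-1$ and $2/3-\mathbf 1[a^1=k]$ for $y=1$.

Let $\bar y$ be the larger of the two types' expected values of $y$. This is the worst case for every mixed action of agent 1.

- If $\bar y>0$, type $\theta=0$ plays action 2 and type $\theta=3\bar y/2$ plays action 1. Both types of agent 2 then play $-1$, a contradiction.
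- If $\bar y\le0$, every type $\theta>0$ plays action 0. Type $\theta=0$ gives probability at most $1/2$ to some $k\in\{1,2\}$. Type $k$ then plays $1$, again a contradiction.

The obstruction is that a single type would have to display two behaviors. It disappears if we allow a small error, or give each type many equivalent copies.

**Proposition 2.3.** (a) Every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$. (b) For every $\eta>0$, the game with sets $\mathcal R^i_s+[0,\eta]\mathbf 1$ has an equilibrium.

The proof is in §A.1.

## 3 Simulating Polynomial Interactions

In a $d$-parameter game, an agent's reward is affine in its own parameters and independent of the opponent's. We now define a richer model, which is easier to program, and show that such games can simulate it.

A *polynomial system* of dimension $d\ge1$ has two agents. Agent $i$ has *sorts* $k=0,\dots,m_i-1$. Each sort has its own nonempty finite set $C_k$ of *messages*. The data are:

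- for each message $c$, a rational polynomial $G_c(\theta)$ and a flag $g_c\in\{0,1\}$;
- for each ordered pair $(c,c')$ of messages of different agents, a rational polynomial $F_{cc'}(\theta,\theta')$.

A *node* of sort $k$ is a pair $v=(\tau,\theta)$ with $\theta\in[0,1]^d$, $\tau\ge0$ and $|\tau-2k|<2/3$. It is *central* if $\tau=2k$. The noncentral nodes appear only because we will fit all sorts into one convex uncertainty set.

A *profile* assigns to each node a vector $b(v)\in\mathbb R_+^{C_k}$ of total mass $|b(v)|\le1$, with mass one at central nodes. The payoff of $p\in\mathbb R_+^{C_k}$ at $v$ is

$$
u_v(p)=\sum_cp_c\big(G_c(\theta)-g_c\tau\big)-\max\Big\{0,\ \sup_{v'}\sum_{c,c'}p_c\,b_{c'}(v')F_{cc'}(\theta,\theta')\Big\}, \tag{3.1}
$$

where $v'=(\tau',\theta')$ ranges over the opponent's nodes. We call the subtracted maximum the *penalty*. Note that $u_v$ is positively homogeneous.

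**Definition 3.1.** A profile is an *$\varepsilon$-solution* if

$$
u_v(b(v))\ge|b(v)|\max_{p\in\Delta(C_k)}u_v(p)-\varepsilon
$$

at every node. A *solution* is a $0$-solution. A solution is *plain* if all masses equal one and restricting $v'$ to central nodes changes no penalty, for any $v$ and $p$.

Let $D\ge1$ bound the degrees of the polynomials. Let the integer $\Phi\ge1$ bound the sum of the absolute values of all their coefficients.

**Lemma 3.2 (Revelation Lemma).** *From a polynomial system of dimension $d$ one can compute a $(d+1)$-parameter game, in which each node is a type and each message owns a set of actions, such that:*

1. *Every $\varepsilon$-equilibrium, $\varepsilon\ge0$, yields a $15\Phi D\varepsilon$-solution $b$. Moreover, $b_c(v)$ is within $\varepsilon$ of the probability that type $v$ gives to the actions of $c$.*
2. *If the system has a plain solution, the game has an equilibrium.*

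*Rational nodes correspond to rational matrices. For fixed $D$, the construction takes polynomial time, and the rewards are polynomially bounded in $d$, $\Phi$ and the number of messages.*

The proof is in §B. The idea is to let a mixed action record the numbers $p_c\theta^\alpha$. Each of them is obtained from an earlier one by multiplying by a single coordinate of $\theta$, so it can be checked by a reward column that is affine in $\theta$. For each such column, some opposing type plays it as a dominant action. A worst-case agent must therefore pass all the checks. Once both agents record their monomials truthfully, any polynomial in $(\theta,\theta')$ becomes bilinear in their mixed actions.

## 4 Complexity Results

### 4.1 Exact Equilibria

A set of integers is $\Sigma^1_1$ if it can be defined by an existential quantifier over integer sequences followed by an arithmetical formula. It is *hyperarithmetic* if both it and its complement are $\Sigma^1_1$. The halting problem and all its finite iterates are hyperarithmetic, whereas no $\Sigma^1_1$-complete set is.

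Call an equilibrium of a $d$-parameter game hyperarithmetic if the relation $\pi^i(a\,|\,R)>r$, restricted to rational $R$ and $r$, is hyperarithmetic. This covers every equilibrium that can be evaluated to arbitrary precision at rational types, with or without a halting oracle.

**Theorem 4.1.** *(a) Deciding whether a 6-parameter game has an equilibrium is $\Sigma^1_1$-complete. The problem remains in $\Sigma^1_1$ for all games of §2.1 with rational data and polytopes as uncertainty sets.*

*(b) There is a 6-parameter game that has an equilibrium but has no hyperarithmetic equilibrium.*

The proof, in §A.2, builds a game whose equilibria select infinite independent sets in a computable graph. Vertex $n$ is represented by types at distance $2^{-n}$ from a corner of the parameter cube. A feedback loop requires two different behaviors to occur arbitrarily close to that corner. As in Example 2.2, the corner type cannot supply both, so infinitely many vertices must be selected. The remaining types run a counter machine that enforces independence.

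### 4.2 Approximate Equilibria

By Proposition 2.3, nonexistence is sensitive to small changes of the problem. Intractability survives approximation, even if we ask about only one type.

**Theorem 4.2.** *Consider the following promise problem. The input consists of a $d$-parameter game with rewards in $[0,1]$, where $d$ is not fixed, the number $1/\varepsilon$ in unary, a rational type $R\in\mathcal R^1$, and a set $A_0\subset\mathcal A^1$. Distinguish between the cases:*

- *every $\varepsilon$-equilibrium has $\pi^1(A_0\,|\,R)\ge0.9$;*
- *every $\varepsilon$-equilibrium has $\pi^1(A_0\,|\,R)\le0.1$.*

*This problem is EXP-hard, and both it and its complement are solvable in nondeterministic exponential time.*

The proof is in §A.3. Since $\mathrm P\ne\mathrm{EXP}$, no algorithm with running time polynomial in the input size and $1/\varepsilon$ can return the action of a given type in an $\varepsilon$-equilibrium. This remains true if the algorithm may use a different equilibrium for each query.

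## 5 Concluding Remarks

Guarding against the other agents' rewards is much harder than guarding against one's own, even with the same uncertainty sets. Each type fears a particular opposing type, which fears another in turn, and these chains can carry out arbitrary computations. Efficient robust MARL with private rewards thus needs structure beyond convexity of the sets. In our constructions one parameter affects several matrix entries. We leave open the case of independent intervals for the entries, and the complexity at constant $\varepsilon$.

# Supplementary Material

## A Supplementary Proofs

### A.1 Proof of Proposition 2.3

Suppose first that all uncertainty sets are finite, and let $r$ bound the absolute rewards. Treat $V$ as a free variable with entries in $[-r/(1-\gamma),r/(1-\gamma)]$. Map $(\pi,V)$ to the set of pairs $(\pi',V')$ in which every type maximizes (2.1) and $V'$ is the right side of (2.2). By continuity and concavity, Kakutani's theorem gives a fixed point, which is an equilibrium.

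(a) Replace each set by a finite $\rho$-net of it in the sup norm, and take an equilibrium of the resulting game. Let every other type copy a nearest net point. The sets $X^i_s$ are unchanged, and the solution of (2.2) changes by at most $\rho/(1-\gamma)$. Hence each type's function $Q^i_s$ is within $\rho+\gamma\rho/(1-\gamma)$ of the function its net point had in the finite game. We obtain a $2\rho/(1-\gamma)$-equilibrium.

(b) Let $\rho\to0$. Along a subsequence, the values converge, and the graphs of the finite equilibria converge in the Hausdorff metric to compact sets $\Gamma^i_s\subset\mathcal R^i_s\times\Delta(\mathcal A^i)$. The first projection of $\Gamma^i_s$ is $\mathcal R^i_s$. Call the second projection $X^i_s$. By continuity, the limit values satisfy (2.2), and $x$ is optimal for $R$ whenever $(R,x)\in\Gamma^i_s$.

Take a dense sequence $(R_m,x_m)$ in $\Gamma^i_s$. Choose $c_m\in[0,\eta]$ successively so that the vectors $R_m+c_m\mathbf 1$ are distinct, and let type $R_m+c_m\mathbf 1$ play $x_m$. Write each remaining type as $R+c\mathbf 1$, and let it play some $x$ with $(R,x)\in\Gamma^i_s$. The range of this policy has closure $X^i_s$. The offsets change neither the optimal actions nor the minimum in (2.2), so this is an equilibrium. $\square$

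### A.2 Proof of Theorem 4.1

**Membership.** We claim that an equilibrium exists if and only if there are values $V$ and, for each $(i,s)$, a sequence $(R_m,x_m)$ in $\mathcal R^i_s\times\Delta(\mathcal A^i)$ such that:

- the $R_m$ are dense in $\mathcal R^i_s$, and $R_m=R_l$ implies $x_m=x_l$;
- with $X^i_s$ the closure of $\{x_m\}$, equation (2.2) holds and each $x_m$ is optimal for $R_m$.

Given an equilibrium, take a dense sequence in the graph of each policy. Conversely, let $R_m$ play $x_m$. For any other type $R$, choose indices along which $R_m\to R$ and $x_m$ converges. The limit lies in $X^i_s$ and is optimal for $R$, so let $R$ play it.

All extrema in the two conditions can be taken over the sequences and over rational points. The conditions are therefore arithmetical in a code for the data, and the problem is in $\Sigma^1_1$.

**The source problem.** We use two theorems of Kleene [17]. Deciding whether a computable tree $T\subset\mathbb N^{<\mathbb N}$ has an infinite path is $\Sigma^1_1$-hard. Also, some computable tree has an infinite path but no hyperarithmetic one.

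Identify $\mathbb N$ computably with $\mathbb N^{<\mathbb N}$. Join two distinct vertices by an edge unless they are comparable elements of $T$. The infinite independent sets of this graph are the infinite chains of $T$. One exists exactly when $T$ has an infinite path, and each of them computes such a path.

**A counter machine.** We use a nondeterministic machine with four counters. Each transition does nothing, increments a counter, decrements a positive counter, or checks that a counter is zero. The machine has states $\mathsf{start}$, $\mathsf{edge}$ and $\mathsf{gap}$, among others, with two properties.

- From $\mathsf{start}$ with counters $(n,0,0,0)$, it can reach $\mathsf{edge}$ with second counter $n'$ exactly when $n$ and $n'$ are adjacent.
- A transition that does nothing leads from $\mathsf{start}$ to $\mathsf{gap}$. The only transition out of $\mathsf{gap}$ is a loop that increments the second counter.

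For the first property, the machine guesses $n'$ in counter 2 while building $2^n3^{n'}$ with counters 3 and 4. It then decides adjacency using these two counters, by Minsky's simulation of Turing machines [18].

Encode a counter value $n$ by $2^{-n}$. A transition $\ell$ then acts on $w\in[0,1]^4$ by a diagonal matrix $L_\ell$ with diagonal entries in $\{1/2,1,2\}$. Put $Z_\ell(w)=(w_h-1)^2$ if $\ell$ checks that counter $h$ is zero, and $Z_\ell=0$ otherwise. We allow $\ell$ at $w$ if $L_\ell w\in[0,1]^4$ and $Z_\ell(w)=0$. This defines runs from all real vectors, and agrees with the machine on encoded counters.

**The system.** Take $d=5$ and the following sorts.

- Sort 0 of agent 1 is the *selector*, with messages $\mathsf{rest},+,-$. We write $t=\theta_1+\theta_2$ at its nodes.
- Agent 1 has a sort for each transition, and agent 2 has a sort for each machine state. Each such *machine sort* $k$ has messages $\mathsf{quiet}_k,\mathsf{fire}_k$. We write $\theta=(w,\delta)\in[0,1]^4\times[0,1]$ at its nodes.
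- For each $\sigma\in\{+,-\}$, agent 2 has a *monitor* sort with messages $\mathsf{on}_\sigma,\mathsf{off}_\sigma$.

Set

$$
G_+=-\sum_{h\ne1}\theta_h,\qquad G_-=-\sum_{h\ne2}\theta_h,\qquad g_+=g_-=1,\qquad G_{\mathsf{on}_\sigma}=1.
$$

All other $G_c$ and $g_c$ vanish, as do all $F_{cc'}$ not listed below. Primes refer to the opposing node, and norms are Euclidean.

| Row | $c$ | $c'$ | $F_{cc'}$ |
|---|---|---|---|
| 1 | $\mathsf{quiet}_{\mathsf{start}}$ | $+$ or $-$ | $\delta^2-\lVert w-(t',1,1,1)\rVert^2$ |
| 2 | $\mathsf{quiet}_\ell$ | $\mathsf{fire}_q$, $q$ the source of $\ell$ | $\delta^2-64\big(\delta'^2+\lVert w-L_\ell w'\rVert^2+Z_\ell(w')\big)$ |
| 3 | $\mathsf{quiet}_q$ | $\mathsf{fire}_\ell$, $q$ the target of $\ell$ | $\delta^2-64\big(\delta'^2+\lVert w-w'\rVert^2\big)$ |
| 4 | $+$ or $-$ | $\mathsf{fire}_{\mathsf{gap}}$ | $(t-w_2'/2)(w_2'-t)-\delta'$ |
| 5 | $+$ or $-$ | $\mathsf{fire}_{\mathsf{edge}}$ | $(t-w_2'/2)(2w_2'-t)-4\delta'$ |
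| 6 | $\mathsf{rest}$ | $\mathsf{on}_\sigma$ | $1$ |
| 7 | $\mathsf{on}_\sigma$ | any selector message | $2(1-t')\mathbf 1[c'=\sigma]$ |
| 8 | $\mathsf{off}_\sigma$ | any selector message | $2(1-t')\mathbf 1[c'=\sigma]-2$ |

For $t\in[0,1]$, let $v_+(t)$ and $v_-(t)$ be the central selector nodes with $\theta=te_1$ and $\theta=te_2$. Note that $v_+(0)=v_-(0)$.

**Lemma A.1.** *For every solution $b$, the set $I=\{n:b_\sigma(v_\sigma(2^{-n}))>0\text{ for some }\sigma\}$ is infinite and independent.*

*Proof.* Let $\omega$ be the supremum of the mass on $\mathsf{on}_+$ or $\mathsf{on}_-$ over all monitor nodes. The penalty at a selector node has the form

$$
\max\{\omega\,p_{\mathsf{rest}},\ f(t)(p_++p_-)\},
$$

where $f(t)\ge0$ comes from rows 4 and 5. Maximizing these rows over $w_2'$ gives at most $t^2/8$ and $9t^2/16$. Hence $f(t)\le t^2$.

*Step 1: $\omega=0$.* Suppose that $\omega>0$, and let $t>0$. At $v_+(t)$, moving mass from $-$ to $+$ strictly increases the payoff, so $b_-=0$. The pure message $+$ earns at least $-t^2$, so $\omega b_{\mathsf{rest}}\le t^2$. The same argument applies at $v_-(t)$. Thus $(1-t)b_\sigma(v_\sigma(t))\to1$ as $t\downarrow0$, for both $\sigma$.

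By rows 7 and 8, every monitor then has penalty at least $2p_{\mathsf{on}}$, and payoff at most $-p_{\mathsf{on}}$. The pure message $\mathsf{off}$ earns $0$, since row 8 is nonpositive. So no monitor uses $\mathsf{on}$, a contradiction.

*Step 2: infinitely many selector nodes are active.* Now $\mathsf{rest}$ earns $0$, and every term in a selector's payoff is nonpositive. Therefore $b_\sigma(v)>0$ is possible only if $v=v_\sigma(t)$ and $f(t)=0$. Define

$$
m_\sigma=\sup_{t\in[0,1]}(1-t)\,b_\sigma(v_\sigma(t)),\qquad \Lambda=\{t\in(0,1]:b_\sigma(v_\sigma(t))>0\text{ for some }\sigma\}.
$$

On the simplex, monitor $\sigma$ earns $p_{\mathsf{on}}-2\max\{0,m_\sigma-p_{\mathsf{off}}\}$. Its central nodes play $\mathsf{off}$ and earn $0$, whereas $p_{\mathsf{off}}=m_\sigma$ earns $1-m_\sigma$. Hence $m_+=m_-=1$.

The node $v_+(0)=v_-(0)$ gives mass at most $1/2$ to one of the two signs. For that sign, the supremum must be approached along positive $t\to0$. So $\Lambda$ is infinite.

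*Step 3: the machine runs.* At a machine node, $\mathsf{fire}$ earns $0$. A central machine node therefore fires with mass one whenever $\mathsf{quiet}$ has a positive penalty.

Suppose that $t\in\Lambda$ and that a run from $(\mathsf{start},(t,1,1,1))$ reaches $(q,w)$. We claim that the central node of sort $q$ with $\theta=(w,\delta)$ fires for every $\delta\in(0,1]$. Row 1 proves this for the empty run. Rows 2 and 3, each with $\delta'=\delta/9$, give the induction step.

*Step 4: independence.* Since $\Lambda$ is nonempty, $\mathsf{gap}$ is reached with $w_2=2^{-n}$ for every $n\ge0$. Row 4 with small $\delta'$ gives $f>0$ on $(2^{-n-1},2^{-n})$. Thus $\Lambda=\{2^{-n}:n\in I\}$, and $I$ is infinite.

If $n,n'\in I$ were adjacent, $\mathsf{edge}$ would be reached with $w_2=2^{-n'}$. Row 5 with small $\delta'$ would give $f(2^{-n'})>0$, contrary to Step 2. $\square$

**Lemma A.2.** *If the graph has an infinite independent set $I$, the system has a plain solution.*

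*Proof.* Consider all runs from $(\mathsf{start},(2^{-n},1,1,1))$ with $n\in I$. Let $W_q$ be the set of vectors they reach at state $q$, and $W_\ell$ the set they reach just after transition $\ell$. All coordinates of these vectors are powers of two. Define a profile with all masses equal to one:

- the nodes $v_\sigma(2^{-n})$, $n\in I$, play $\sigma$, and all other selector nodes rest;
- a node of machine sort $k$ fires if $\|w-w^*\|<\delta$ for some $w^*\in W_k$, and is quiet otherwise;
- all monitors play $\mathsf{off}$.

Noncentral machine and monitor nodes copy central ones. Noncentral selector nodes contribute only nonpositive terms to the suprema in (3.1). So the central nodes determine all penalties, and it remains to check optimality.

*Monitors.* Since $I$ is infinite, a monitor's penalty is at least $2p_{\mathsf{on}}$, as in Step 1 above. Hence $\mathsf{off}$ is optimal.

*Machine nodes.* Their payoffs are nonpositive, so it suffices to show that a node fires whenever $\mathsf{quiet}$ has a positive penalty. This is immediate for row 1.

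Suppose that row 2 is positive against a firing node, and choose $w^*\in W_q$ with $\|w'-w^*\|<\delta'$. Each of $\delta'$, $\|w-L_\ell w'\|$ and $Z_\ell(w')^{1/2}$ is less than $\delta/8$. Thus $\|w-L_\ell w^*\|<3\delta/8$. The coordinates of $L_\ell w^*$ are powers of two below $3/2$, so they are at most $1$. If $\ell$ checks counter $h$, then $|w^*_h-1|<1/4$, so $w_h^*=1$. Hence $\ell$ is allowed at $w^*$, we have $L_\ell w^*\in W_\ell$, and the node fires.

Row 3 is handled in the same way, using $W_\ell\subset W_q$.

*Selector nodes.* Their payoffs are nonpositive and resting earns $0$. It suffices to show that rows 4 and 5 are nonpositive at $t=2^{-n}$, $n\in I$, against every firing node. Such a node has $|w_2'-2^{-n'}|<\delta'$, where $n'$ is a value of the second counter reached at its state.

In each row the two factors cannot both be negative. If row 4 were positive, both factors would exceed $\delta'$, since each is at most $1$. This gives $2^{-n'-1}<t<2^{-n'}$, which is impossible. If row 5 were positive, both factors would exceed $2\delta'$, since each is at most $2$. This gives $2^{-n'-1}<t<2^{-n'+1}$, so $n=n'$. But $n'$ is adjacent to a member of $I$, a contradiction. $\square$

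We now apply Lemma 3.2 with $\varepsilon=0$. By Lemmas A.1 and A.2, the resulting 6-parameter game has an equilibrium exactly when $T$ has an infinite path. This proves (a).

For (b), let $T$ have infinite paths but no hyperarithmetic one. The game then has an equilibrium. In any equilibrium, membership of $n$ in the set $I$ of Lemma A.1 is decided by whether two rational types give positive probability to certain actions. A hyperarithmetic equilibrium would thus give a hyperarithmetic $I$, and so a hyperarithmetic path. $\square$

### A.3 Proof of Theorem 4.2

**Hardness.** In a finite acyclic digraph, call a vertex *losing* if no edge leads from it to a losing vertex, and *winning* otherwise. Suppose that the vertices are bit strings and the edge relation is given by a NAND circuit. Deciding whether the head of a given edge is losing is EXP-hard. Indeed, EXP equals alternating polynomial space [19], and one can use the configuration graph of a strictly alternating machine with a step counter.

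Let $\theta\in[0,1]^d$ list all wires of the circuit. Denote the input wires for the tail of an edge by $\xi$, and those for its head by $\chi$. Define

$$
H(\theta)=\sum_h\theta_h(1-\theta_h)+\sum_{h=\mathrm{NAND}(j,l)}(\theta_h-1+\theta_j\theta_l)^2+(1-\theta_{\rm out})^2 .
$$

If $H(\theta)\le1/50$, the nearest Boolean vector $\bar\theta$ satisfies $\|\theta-\bar\theta\|_1\le1/25$. At $\bar\theta$, each expression that is squared in $H$ is an integer of absolute value at most $50^{-1/2}+2/25<1$, so it vanishes. Hence $\bar\theta$ lists the wire values of an edge. In this case we say that a node with coordinate $\theta$ *represents* that edge. The *exact node* of the edge is the central node with $\theta=\bar\theta$.

Give each agent one sort, with messages $\mathsf{on}$ and $\mathsf{off}$. Set

$$
G_{\mathsf{on}}=1-100H(\theta),\qquad F_{\mathsf{on},\mathsf{on}}=3-4\|\chi-\xi'\|^2,
$$

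and let all other data vanish. Write $F=F_{\mathsf{on},\mathsf{on}}$. Then $u_v(p)=p_{\mathsf{on}}\kappa(v)$, where

$$
\kappa(v)=1-100H(\theta)-\max\Big\{0,\sup_{v'}b_{\mathsf{on}}(v')F(\theta,\theta')\Big\}.
$$

Fix a $0.01$-solution. If $\kappa(v)\le-1$, then $b_{\mathsf{on}}(v)\le0.01$. This applies to every node that represents no edge. If $v$ is central and $\kappa(v)\ge1/2$, then $b_{\mathsf{on}}(v)\ge0.98$.

Suppose that $v$ and $v'$ both represent edges. If the head of the first is the tail of the second, then $\|\chi-\xi'\|\le2/25$ and $F>2.9$. Otherwise $\|\chi-\xi'\|\ge23/25$ and $F<0$.

We prove two claims for both agents at once, by induction on the length of the longest path from the head of an edge.

1. *If the head is winning, every node representing the edge has $b_{\mathsf{on}}\le0.01$.* Some edge leads from the head to a losing vertex. The opponent's exact node of that edge has $b_{\mathsf{on}}\ge0.98$. So $\kappa\le1-0.98\cdot2.9<-1$.
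2. *If the head is losing, the exact node has $b_{\mathsf{on}}\ge0.98$.* An opposing node with $F>0$ represents either no edge or an edge from this head to a winning vertex. In both cases it has $b_{\mathsf{on}}\le0.01$. Since $F\le3$, we get $\kappa\ge0.97$.

Here $D=4$, and $\Phi$ is polynomial in the circuit size. Apply Lemma 3.2 with $\varepsilon=1/(6000\Phi)$. Take $R$ to be agent 1's exact node of the given edge, and $A_0$ to be the actions of $\mathsf{on}$. The promise holds, and the first case occurs exactly when the head is losing. Rescaling the rewards affinely into $[0,1]$ shrinks $\varepsilon$ by only a polynomial factor.

**Upper bound.** Take rational $\varepsilon/4$-nets of the two uncertainty sets, of exponential size and including $R$. The finite game has an equilibrium by §A.1. Rounding it gives an $\varepsilon/2$-equilibrium with polynomially many bits per probability. Guess such a policy pair and verify it with one linear program per type. Any verified pair extends, by copying nearest net points, to an $\varepsilon$-equilibrium of the full game. Its action at $R$ therefore determines the answer. $\square$

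## B Proof of the Revelation Lemma

**Actions.** Let $\nu$ be the number of multi-indices $\alpha\in\mathbb N^d$ with $|\alpha|\le D$. A *test* of an agent is a tuple $(c,\alpha,h,\pm)$, where $c$ is one of its messages, $|\alpha|<D$ and $1\le h\le d$. The actions of agent $i$ are arranged in blocks $0,\dots,J_i$.

- For $k<m_i$, block $2k$ is the *sort block* of $k$. It contains the actions $(c,\alpha,\beta)$ with $c\in C_k$, $|\alpha|\le D$ and $\beta\in\{0,1\}$. Message $c$ owns those that begin with $c$.
- For $k<m_i$, block $2k+1$ contains a single *idle* action.
- Each remaining block contains a single action, one for each test of the opponent.

For a nonnegative vector $x$ on the sort blocks, define the linear functions

$$
\mu_{c,0}(x)=\sum_{\alpha,\beta}x(c,\alpha,\beta),\qquad \mu_{c,\alpha}(x)=\nu\,x(c,\alpha,1)\ \ (\alpha\ne0),\qquad z(x)=\Phi\nu^2\sum_cx(c,0,1).
$$

The *message vector* of $x$ is $p=(\mu_{c,0}(x))_c$. Call $x$ *truthful* for $\theta$ if $\mu_{c,\alpha}(x)=p_c\theta^\alpha$ for all $c,\alpha$.

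For every $p\ne0$ and $\zeta\in[0,\Phi\nu|p|]$, there is a truthful $x$ with message vector $p$ and $z(x)=\zeta$. To obtain it, give each pair $\{(c,\alpha,0),(c,\alpha,1)\}$ mass $p_c/\nu$. Put the fraction $\theta^\alpha$ of this mass on $\beta=1$ if $\alpha\neq0$, and the fraction $\zeta/(\Phi\nu|p|)$ if $\alpha=0$.

**Rewards.** The types of agent $i$ are the points $(\tau,\theta)\in[0,J_i]\times[0,1]^d$. Expand the two sums in (3.1) into monomials. Replace $p_c\theta^\alpha$ by $\mu_{c,\alpha}(x)$, and $b_{c'}(v')\theta'^{\alpha'}$ by $\mu_{c',\alpha'}(y)$. The first sum becomes a linear form $G(x)$, and the second a bilinear form $F(x,y)$. Set $F(x,\mathrm{idle})=0$ and $K=2\Phi\nu D+2$.

An agent's own idle and test actions have *base reward* $0$. On its sort blocks, the base reward is the linear function

$$
\begin{cases}
G(x)-z(x)\pm K\big(\mu_{c,\alpha+e_h}(x)-\theta_h\mu_{c,\alpha}(x)\big)&\text{against the test }(c,\alpha,h,\pm),\\[2pt]
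G(x)+z(x)-2F(x,a')&\text{against any other action }a'.
\end{cases}
$$

Let $B\ge1$ bound the absolute base rewards over all types and pure action pairs. The full reward adds the *bonus* $18B(2j\tau-j^2)$ to every row in block $j$.

All entries are affine in $(\tau,\theta)$. The matrix determines $\tau$ through the row of block 1. It determines $\theta_h$ through the entries of row $(c,0,0)$ against the two tests $(c,0,h,\pm)$. After rescaling $\tau$, we thus have a $(d+1)$-parameter game. The size bounds follow from $\nu\le(d+1)^D$.

**Step 1: only near blocks are used.** Call block $j$ *near* if $|\tau-j|<2/3$, and call a policy *local* if every type uses only near blocks. The bonus equals $18B(\tau^2-(\tau-j)^2)$. A nearest block therefore beats any block that is not near by at least $18B(4/9-1/4)=3.5B$ in bonus. Moving mass from the latter to the former gains at least $B$ per unit, against every opposing action.

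In an $\varepsilon$-equilibrium, each type thus has mass at most $\varepsilon/B$ outside its near blocks. Move this mass to a nearest block, for both agents. An agent's own move only helps it, and the opponent's move changes any of its payoffs by at most $2\varepsilon$. The result is a local $5\varepsilon$-equilibrium.

**Step 2: payoffs against a local policy.** An opposing type with integer $\tau'$ uses only block $\tau'$. So the opponent's range contains every idle action and every test as a pure action. At a node $v'$, the opponent plays a vector $y(v')$ on its sort block and puts the remaining mass on an idle action. All its other types mix only idle actions and tests.

Fix a node $v=(\tau,\theta)$ and a local mixed action whose part on the sort block is $x$. Define

$$
E(x)=\max_{c,\,|\alpha|<D,\,h}\big|\mu_{c,\alpha+e_h}(x)-\theta_h\mu_{c,\alpha}(x)\big|,\qquad \Psi(x)=\max\Big\{0,\sup_{v'}F(x,y(v'))\Big\}.
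$$

By the description of the opponent's range, the worst-case base reward is

$$
U(x)=G(x)-z(x)-\max\big\{KE(x),\ 2(\Psi(x)-z(x))\big\}. \tag{B.1}
$$

Let $p$ be the message vector of $x$, and let $\hat x$ be truthful with the same message vector. Put $\hat u_v(p)=G(\hat x)-\Psi(\hat x)$. This does not depend on the choice of $\hat x$, and it is positively homogeneous in $p$.

Since $\theta\in[0,1]^d$, induction on $|\alpha|$ gives

$$
|\mu_{c,\alpha}(x)-p_c\theta^\alpha|\le D\,E(x). \tag{B.2}
$$

Also $0\le\mu_{c',\alpha'}(y(v'))\le\nu$. Hence $|G(x)-G(\hat x)|+|\Psi(x)-\Psi(\hat x)|\le\Phi\nu D\,E(x)$. Bounding the maximum in (B.1) from below by the average of its two terms, we get

$$
U(x)\le G(x)-\Psi(x)-\tfrac K2E(x)\le\hat u_v(p)-E(x). \tag{B.3}
$$

On the other hand, $0\le\Psi(\hat x)\le\Phi\nu|p|$. So we may choose $\hat x$ with $z(\hat x)=\Psi(\hat x)$, and then

$$
U(\hat x)=\hat u_v(p). \tag{B.4}
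$$

**Step 3: proof of part 1.** Take the local $5\varepsilon$-equilibrium from Step 1. Let $x(v)$ be the part of type $v$'s action on its sort block, and let $b(v)$ be its message vector. Central nodes have mass one, so $b$ is a profile. Step 1 moved mass at most $\varepsilon$, which gives the claim about probabilities.

Replacing $x(v)$ by a truthful vector of the same mass leaves the bonus unchanged. By (B.3) and (B.4),

$$
\hat u_v(b(v))-E(x(v))\ \ge\ |b(v)|\max_{p\in\Delta(C_k)}\hat u_v(p)-5\varepsilon. \tag{B.5}
$$

Homogeneity now gives $E(x(v))\le5\varepsilon$ at every node of both agents. Applying (B.2) to the opponent's nodes yields $|\hat u_v(p)-u_v(p)|\le5\Phi D\varepsilon$ whenever $|p|\le1$. By (B.5), $b$ satisfies Definition 3.1 with error at most $5\varepsilon+10\Phi D\varepsilon\le15\Phi D\varepsilon$.

**Step 4: proof of part 2.** Let $b$ be a plain solution. For each type, score every near block by its bonus, adding $u_v(b(v))$ if it is the sort block of the node $v$. The type plays only in a near block of highest score. If this is the sort block, it plays a truthful vector with message vector $b(v)$ and with $z$ equal to the penalty of $b(v)$, which lies in $[0,\Phi]$.

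These policies are local. Each $y(v')$ is either zero or truthful with message vector $b(v')$, and it is the latter at every central node. Since $b$ is plain, $\hat u_v=u_v$ at all nodes. By (B.4), every type earns its highest score.

By (B.3) and the optimality of $b(v)$, any deviation within the near blocks earns at most a weighted average of their scores. By Step 1, the other blocks cannot help. The policies therefore form an equilibrium. $\square$
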